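# The Optimal Size of Prediction Sets in Open-Set Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how small valid prediction sets can be when the number of classes is unbounded, most classes may have only a few examples, and the test label may be new. For an arbitrary hypothesis class, we define a combinatorial *gallery width*. It gives the minimax set size in finite samples within a factor $1\pm\varepsilon$, up to a constant factor in the miscoverage level $\alpha$. The upper bound is attained by a conformal method that guarantees coverage under exchangeability alone and tolerates corrupted observations.

We deduce that sets of bounded size are possible if and only if the class induces at most exponentially many partitions of a sample. In that case, $O(1/\alpha)$ labels always suffice. Otherwise, no method with bounded expected size keeps its worst-case coverage away from zero. For linear classifiers and $n$ observations, the optimal size is of order $1$ in dimension one, $1/\alpha$ in dimension two, and $n$ in every higher dimension.

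## 1 Introduction

### 1.1 Background and Motivation

In face recognition and species identification, the list of observed classes keeps growing with the sample. Xie, Zhou, Liang, Favaro and Sesia [1] showed how to preserve the guarantees of conformal prediction [2] in this setting. Their sets may contain a *joker*, which stands for all unseen labels, and they decide when to use it with $p$-values related to the Good–Turing estimator [3].

Coverage alone is easy to obtain, by listing every observed label and the joker. The practical question is whether a short list can do the same. The oracle theory of [1] assumes finitely many recurring labels and a uniformly consistent classifier. It does not reach the regime of their face recognition experiment, where most identities have two or three images.

We therefore ask the following question. Given a model for how features separate classes, and no assumption on the number or frequencies of the classes, how small can a valid prediction set be?

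### 1.2 Preview of Contributions and Paper Outline

First, in Section 3 we answer this question for every model. Theorem 1 bounds the minimax size from both sides by the gallery width. The method attaining the upper bound remains valid when the model is wrong, whereas the lower bound applies even to methods that trust the model. We also find the minimax error of classifiers that must give a single answer. Finally, we show that $\alpha/2$ is the exact threshold for the tolerable fraction of corrupted data.

Second, in Section 4 we derive a counting formula for the optimal size, and from it a dichotomy. Bounded sets exist exactly when the model has exponentially many partitions. In particular, if bounded sets can cover with probability $1\%$ under all exchangeable laws in the model, then sets of size $O(1/\alpha)$ can cover with probability $1-\alpha$.

Third, in Section 5 we evaluate the width for linear classifiers and learned embeddings. Linear classifiers in the plane show that the order $1/\alpha$ cannot be improved. Section 6 discusses limitations, and Appendix A1 contains the proofs.

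### 1.3 Related Work

Optimal closed-set prediction sets are well understood when the distribution is known or can be estimated consistently [4, 5]. Finite-sample optimality for a specified distribution or prior is studied in [6, 7]. Here a typical class may be too rare for its distribution to be estimated.

Our closest tools come from learning theory: one-inclusion prediction [8], pseudo-cubes [9], and the characterizations of multiclass and list learnability [10, 11]. We rely on the density theorem of Pabbaraju [12], which builds on the polynomial method of Hanneke, Meng, Moran and Shaeiri [13]. These works require the learner to name the true label. As explained in Section 2.2, their dimensions are infinite for every model of ours with unboundedly many classes.

Existing learnability results for open-set and out-of-distribution problems [14, 15] fix the known classes and let unknown ones arrive through distribution shift. Learning bounds for de-duplication [16] control errors on pairs of points, rather than the length of a candidate list.

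Several other ideas are borrowed. Our models resemble partial concept classes [17]. Our reduction to list learning adapts the selective sample splitting of [1], and our treatment of corruption uses a union bound in the style of sample compression [18]. Counting configurations by removing one point at a time is a familiar technique in combinatorial geometry [19].

## 2 Preliminaries

### 2.1 Setup and Problem Statement

We observe $Z_i=(X_i,Y_i)$ for $i\in[n]$, together with test features $X_{n+1}$. Labels are nominal and come from an infinite dictionary, which we take to contain the integers. Let $\mathcal Y_n$ be the set of observed labels.

A *method* returns a possibly randomized set $\hat C\subseteq\mathcal Y_n\cup\{\circledast\}$. As in [1], a new label counts as belonging to $\hat C$ when the joker $\circledast$ is included. The size $|\hat C|$ counts the joker as one element. The method has *coverage* $1-\alpha$ if $\mathbb P[Y_{n+1}\in\hat C]\ge1-\alpha$.

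A *model* $\mathcal H$ is a collection of finite labeled samples, not all empty, that is closed under:

- renaming the labels injectively;
- reordering, deleting or repeating observations.

Every class of classifiers defines a model, consisting of the samples that some classifier labels correctly up to renaming. A model restricts which groupings can occur, but says nothing about frequencies.

Membership in $\mathcal H$ depends on the labels only through the partition they induce. For each partition, we assume that membership is a measurable condition on the features. A law is *in* $\mathcal H$ if $Z_{1:(n+1)}\in\mathcal H$ almost surely. A sample is *$r$-close* to $\mathcal H$ if deleting at most $r$ observations puts it in $\mathcal H$.

Throughout, $c$ and $C$ denote positive universal constants.

### 2.2 From Closed-Set List Learning to Open-Set Scenarios

Let $\Sigma$ and $B$ be finite sets, and let $W\subseteq\Sigma^B$. A *line* of $W$ in direction $i$ is a maximal subset whose elements agree outside coordinate $i$. A nonempty $Q\subseteq\Sigma^B$ is a *pseudo-cube of width $\ell$* if all lines of $Q$ have at least $\ell$ elements. Its coordinate projections are then pseudo-cubes of the same width.

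If $w$ is uniform on such a $Q$, then conditionally on any of the other coordinates, each value of $w_i$ has probability at most $1/\ell$. In particular, $|Q|\ge\ell^{|B|}$.

A *list rule of size $L$* maps each pair $(i,w_{-i})$ to at most $L$ symbols. It *misses $w$ at $i$* if $w_i$ is not listed. It *makes at most $d$ misses on $W$* if every $w\in W$ is missed at no more than $d$ coordinates.

**Lemma 1** ([12, 13]). *Let $L,t\ge1$ be integers. If no projection of $W$ onto $t$ coordinates contains a pseudo-cube of width $L+1$, then some list rule of size $L$ makes at most $t-1$ misses on $W$.*

This lemma cannot be applied to the labels themselves. If $t$ points can have distinct labels, their injective renamings form pseudo-cubes of arbitrarily large width. Closed-set theory thus declares even the model of intervals on a line unlearnable. With a joker, that model is easy: list the labels of the two neighboring observations, and $\circledast$.

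## 3 Minimax Open-Set Conformal Classification

### 3.1 The Gallery Width

A *configuration* consists of a *gallery* of features $u_1,\dots,u_k$, with $k\ge0$, and *queries* $x_1,\dots,x_s$. For $f\in([k]\cup\{\circledast\})^s$, give $u_j$ the label $j$. Give $x_i$ the label $f_i$, or the fresh label $k+i$ if $f_i=\circledast$. We call $f$ an *assignment* if the resulting sample is in $\mathcal H$.

For $1\le s\le n$, the *gallery width* $\Lambda(n,s)$ is the largest $\ell$ such that the assignments of some configuration with $s$ queries and $k+s\le n+1$ contain a pseudo-cube of width $\ell$.

In words, each of $s$ queries can retain $\ell$ possible answers even after the answers to all the others are revealed. The width is at least one and is non-increasing in $s$.

### 3.2 Conformal Classification with List Rules

Put $N=n+1$. For a partition $\pi$ of $[N]$, let $\pi_{-i}$ be its restriction to $[N]\setminus\{i\}$. To recover $\pi$ from $\pi_{-i}$, one names a *candidate*: either the block that $i$ joins, or $\circledast$. A list rule for partitions maps each pair $(i,\pi_{-i})$ to a list of candidates. Size and misses are defined as before.

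**Algorithm 1.** The inputs are $Z_{1:n}$, $X_{n+1}$, a model $\mathcal H$, a level $\alpha\in(0,1)$ and an integer tolerance $r\ge0$.

1. Put the $N$ points in a uniformly random order. Let $i_*$ be the position of the test point.
2. Let $V$ be the set of partitions of $[N]$ that, with these features, give a sample that is $(r+1)$-close to $\mathcal H$.
3. As a function of $V$, choose a smallest list rule that makes at most $\alpha N$ misses on $V$.
4. For $y\in\mathcal Y_n\cup\{\circledast\}$, let $\pi^y$ be the partition obtained by giving the test point the label $y$. Include $y$ in $\hat C$ if the rule does not miss $\pi^y$ at $i_*$, or if it misses $\pi^y$ at more than $\alpha N$ positions.

This is full conformal prediction, with the indicator of a miss as the nonconformity score.

**Proposition 1.** *Algorithm 1 has coverage $1-\alpha$ under every exchangeable law, whether or not that law is in $\mathcal H$. If $Z_{1:n}$ is $r$-close to $\mathcal H$, then $|\hat C|$ is at most the size of the rule in step 3.*

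### 3.3 Main Result

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $c_\varepsilon\in(0,1)$ such that the following holds for all models $\mathcal H$, levels $\alpha\in(0,1)$ and integers $1\le s\le n$.*

*(a) Suppose $r<s\le c_\varepsilon\,\alpha(n+1)$. Whenever $Z_{1:n}$ is $r$-close to $\mathcal H$, and for every test point, Algorithm 1 satisfies*
$$|\hat C|\le(1+\varepsilon)\,\Lambda(n,s).$$

*(b) Suppose $s\ge2\alpha(n+1)/\varepsilon$. If a method has coverage $1-\alpha$ under all exchangeable laws in $\mathcal H$, then under one of them*
$$\mathbb P\big[\,|\hat C|>(1-\varepsilon)\,\Lambda(n,s)\,\big]\ge\alpha .$$

*(c) Suppose $s\ge30\alpha n$. If a method has coverage $1-\alpha$ under all i.i.d. laws in $\mathcal H$, then under one of them*
$$\mathbb P\big[\,|\hat C|>\Lambda(n,s)/10\,\big]\ge\alpha.$$

The minimax size is therefore $\Lambda(n,s)$ with $s$ of order $\alpha n$. Protection against a wrong model costs only a factor $1+\varepsilon$ in size and a constant factor in $\alpha$.

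Because the factor in size is close to one, the theorem also covers ordinary open-set recognition, where the classifier must either name one observed label or declare the label new.

**Corollary 1.** *Let $s_n=\max\{s\le n:\Lambda(n,s)\ge2\}$, with $s_n=0$ if there is no such $s$. Over exchangeable laws in $\mathcal H$, the minimax error of a classifier returning one element of $\mathcal Y_n\cup\{\circledast\}$ lies between $s_n/\{2(n+1)\}$ and $C(s_n+1)/(n+1)$.*

### 3.4 Selective Sample Splitting

To use Lemma 1, we need names for the blocks of a partition. We obtain them by placing one member of each block in a gallery. Most singletons go into the gallery, and a few are held out as examples of new labels.

For $A\subseteq[N]$ and $w\in(A\cup\{\circledast\})^{[N]\setminus A}$, let $\pi(A,w)$ be the following partition. It has a block $\{a\}\cup w^{-1}(a)$ for each $a\in A$, and a singleton for each $i$ with $w_i=\circledast$. Given a family $V$ of partitions, put
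$$W_A=\{w:\pi(A,w)\in V\}.$$

**Proposition 2.** *Suppose every $W_A$ has a list rule of size $L$ with at most $d$ misses, where $L$ and $d$ are integers. Then $V$ has:*

*(a) for each $\delta\in(0,1/2]$, a list rule of size at most $L/(1-\delta)^2$ with at most $d/\delta^2$ misses;*

*(b) a list rule of size $2L$ with at most $2d$ misses.*

It remains to bound the pseudo-cubes in $W_A$. This is not immediate from the definition of $\Lambda$, because $V$ allows corrupted points, some of which may be in the gallery. Lemma A2 supplies the bound.

### 3.5 Tolerance to Corrupted Observations

At the price of a larger constant, Algorithm 1 tolerates any corrupted fraction below $\alpha/2$. In general, no method tolerates more.

**Proposition 3.** *(a) If $s\ge1$, $2(r+4s)\le\alpha(n+1)$ and $Z_{1:n}$ is $r$-close to $\mathcal H$, then Algorithm 1 satisfies*
$$|\hat C|\le2\cdot16^{\,4+(r+1)/s}\,\Lambda(n,s).$$

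*(b) There is a model with $\Lambda\equiv1$ that has the following property. For each $r\le N/2$, there is an exchangeable law on $r$-close samples under which every method with $|\hat C|\le L$ has miscoverage at least*
$$\frac{2r}{N}\Big(1-\frac{L}{N-2r+1}\Big).$$

In part (b), if $r/N$ tends to a limit in $(\alpha/2,1/2)$, coverage $1-\alpha$ forces $L$ to be of order $n$.

## 4 When Bounded Prediction Sets Are Possible

### 4.1 A Counting Formula

Let $G(a,s)$ be the largest number of joker-free assignments in a configuration with $s$ queries and at most $a$ gallery points. Set $G(a,0)=1$. For $n\ge10/\alpha$, define
$$\Gamma_n(\alpha)=G(n,s)^{1/s},\qquad s=\lfloor\alpha(n+1)/10\rfloor. \tag{1}$$
This is the number of possible labels per query, measured as a geometric mean. It gives upper and lower bounds at the same level $\alpha$.

**Theorem 2.** *Let $n\ge10/\alpha$, and let $s$ be as in (1).*

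*(a) If $r<s$ and $Z_{1:n}$ is $r$-close to $\mathcal H$, then Algorithm 1 satisfies $|\hat C|\le C\,\Gamma_n(\alpha)$.*

*(b) Let $\alpha\le1/10$. Suppose a method has coverage $1-\alpha$ at every sample size under all i.i.d. laws in $\mathcal H$. Then, for some sample size $m\in[cn/\log n,\,n]$ and one such law,*
$$\mathbb P\big[\,|\hat C|\ge c\,\Gamma_n(\alpha)\,\big]\ge\alpha/10.$$

In particular, for $\alpha\le1/10$, the smallest bound on $|\hat C|$ that can be maintained at all large sample sizes is $\limsup_n\Gamma_n(\alpha)$, up to universal constants.

### 4.2 The Exponential Growth Dichotomy

Let $\Pi(m)$ be the largest number of partitions that $\mathcal H$ allows on $m$ given feature vectors.

**Theorem 3.** *For every model $\mathcal H$, the following are equivalent.*

*(i) There is $\gamma<\infty$ such that $\Pi(m)\le\gamma^m$ for all $m$.*

*(ii) There is $K<\infty$ such that, for all $\alpha\in(0,1)$, $n\ge10/\alpha$ and $r<\lfloor\alpha(n+1)/10\rfloor$, Algorithm 1 satisfies $|\hat C|\le K/\alpha$ on all $r$-close data.*

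*(iii) Some method has bounded expected size and coverage $0.9$, uniformly over sample sizes and i.i.d. laws in $\mathcal H$.*

*(iv) Some method has bounded expected size and coverage bounded away from zero, uniformly over sample sizes and exchangeable laws in $\mathcal H$.*

*Under (i), one can take $K=C\gamma^2$.*

Exponential growth thus plays the role here that polynomial growth plays in Vapnik–Chervonenkis theory.

The dependence on $\alpha$ has no counterpart in realizable closed-set list learning. There, a class that admits bounded lists has one list size that serves every accuracy, given enough data [11]. In the open-set problem, more data bring more classes, and the cost of a smaller $\alpha$ can persist.

## 5 Examples

### 5.1 Linear Classifiers

Let $\mathcal H_p$ consist of the samples in $\mathbb R^p$ for which there are affine functions $h_y$, one per observed label, such that $h_{y_i}(x_i)>h_y(x_i)$ for all $i$ and all $y\ne y_i$. These are the samples that a softmax layer can classify perfectly.

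**Proposition 4.** *For $1\le s\le(n+1)/2$, the gallery width of $\mathcal H_p$ satisfies*
$$
\begin{aligned}
&\Lambda(n,s)\le3 &&\text{if } p=1,\\
&\lfloor (n+1)/s\rfloor-1\le\Lambda(n,s)\le Cn/s &&\text{if } p=2,\\
&\Lambda(n,s)\ge n+2-2s &&\text{if } p\ge3.
\end{aligned}
$$

Let $\alpha\le1/10$ and $n\ge10/\alpha$. By Theorem 1(b) with $\varepsilon=1/2$ and Proposition 3(a), the minimax sizes in the three cases are $\Theta(1)$, $\Theta(1/\alpha)$ and $\Theta(n)$. For $\alpha\le1/100$, Theorem 1(c) gives the same orders under i.i.d. sampling.

Hence, from dimension three onward, even perfect linear separability does not guarantee informative open-set prediction.

### 5.2 Learned Embeddings

Let $\mathcal D$ be a family of dissimilarities, such as distances between neural embeddings. Suppose the sets $\{(x,u,v):\Delta(x,u)\le\Delta(x,v)\}$, for $\Delta\in\mathcal D$, have VC dimension at most $D$, where $D\ge1$.

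Consider the samples for which some $\Delta\in\mathcal D$ has this property: whenever $y_i=y_j$, the points $x_l$ with $\Delta(x_i,x_l)\le\Delta(x_i,x_j)$ carry at most $\kappa$ distinct labels. The case $\kappa=1$ is the separation sought by triplet training [20], and larger values allow classes to overlap.

**Proposition 5.** *This model satisfies $\Lambda(n,s)\le(\kappa+1)(n+1)^{3D/s}$.*

By Theorem 1(a), sets of size $2(\kappa+1)$ suffice once $\alpha n\ge CD\log(n+1)$. The required sample size does not depend on the number of classes or on their frequencies.

## 6 Discussion

The gallery width determines the size of valid open-set prediction sets, and exponential growth determines whether that size stays bounded. The examples separate two common training goals. Separation by distances guarantees short lists with unboundedly many classes, while linear separation in three or more dimensions does not.

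The results are information-theoretic. Algorithm 1 may take exponential time, and our constants are large. Its coverage needs no model, but its sets can be uninformative when the data are far from the chosen model.

Theorems 1 and 2 concern the largest set size, or an upper quantile of it. Theorem 3 also covers expected size, but the exact dependence of the optimal expected size on $\alpha$ remains open. So does the efficient computation of near-optimal rules.

## A1 Mathematical Proofs

### A1.1 Auxiliary Results on List Rules

The two arguments in this subsection are known [8, 12, 13]. We include them for completeness.

**Lemma A1.** *Let $(S_j)$ be a finite family of subsets of a finite set $V$, and let $L,d\ge0$ be integers. Suppose*
$$\sum_j(|S_j\cap U|-L)_+\le d|U|\qquad\text{for all }U\subseteq V. \tag{A1}$$
*Then one can keep at most $L$ elements of each $S_j$ so that every $v\in V$ is discarded from at most $d$ of the sets containing it.*

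*Proof.* Join a source to each $j$ with capacity $(|S_j|-L)_+$. Join $j$ to each $v\in S_j$ with capacity one, and each $v$ to a sink with capacity $d$. A cut whose source side meets $V$ in $U$ has capacity at least
$$d|U|+\sum_j\min\{(|S_j|-L)_+,\,|S_j\setminus U|\}=d|U|+\sum_j\big\{(|S_j|-L)_+-(|S_j\cap U|-L)_+\big\}.$$
By (A1), this is at least $\sum_j(|S_j|-L)_+$. Hence an integral maximum flow saturates all source edges. Discard $v$ from $S_j$ when the edge from $j$ to $v$ carries flow. ∎

*Proof of Lemma 1.* Put $d=t-1$. We verify (A1) for the lines of $W$ in all directions. The rule then lists the $i$-th symbols of the elements kept in each line of direction $i$.

Fix $U\subseteq W$ and identify $\Sigma$ with a set of reals. Call an exponent *heavy* if it is at least $L$. Monomials span the real functions on $U$, and we claim that those with at most $d$ heavy exponents already do.

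Take a monomial whose heavy coordinates form a set $T$ with $|T|>d$. The projection $U|_T$ contains no pseudo-cube of width $L+1$. We can therefore enumerate it as $v^1,v^2,\dots$ so that each $v^j$ has at most $L-1$ later elements on its line in some direction $i_j$. Define
$$P_j(v)=\mathbb I\big[v_{-i_j}=v^j_{-i_j}\big]\prod_{v'}\big(v_{i_j}-v'_{i_j}\big),$$
where the product is over those later elements. By interpolation, the indicator is a polynomial in the coordinates $T\setminus\{i_j\}$. Thus $P_j$ has degree less than $L$ in coordinate $i_j$.

Since $P_j(v^j)\ne0$ and $P_j(v^k)=0$ for $k>j$, the $P_j$ span the functions on $U|_T$. Expanding the $T$-part of our monomial in them gives monomials with fewer heavy exponents. The claim follows by induction.

Choose a basis of $|U|$ monomials, each with at most $d$ heavy exponents. Those that are not heavy at $i$ have degree less than $L$ on every line $S$ of $U$ in direction $i$. There are consequently at most $\sum_S\min\{|S|,L\}$ of them. So at least $\sum_S(|S|-L)_+$ basis elements are heavy at $i$. Summing over $i$ gives (A1). ∎

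### A1.2 Validity and Selective Sample Splitting

*Proof of Proposition 1.* By exchangeability, $i_*$ is uniform on $[N]$ and independent of the shuffled sample. That sample determines $V$, the rule, and the set of positions at which the true partition is missed. Miscoverage requires this set to contain $i_*$ and to have at most $\alpha N$ elements. This has probability at most $\alpha$.

If $Z_{1:n}$ is $r$-close to $\mathcal H$, then every $\pi^y$ belongs to $V$, since we may also delete the test point. No $\pi^y$ is then missed at more than $\alpha N$ positions, so $\hat C$ is the list at $i_*$. ∎

*Proof of Proposition 2.* For any partition $\sigma$, draw a gallery $A(\sigma)$ independently across blocks. From each block with at least two elements, take one uniformly chosen representative. Take the element of each singleton block with probability $1-\delta$.

Let $\sigma$ be a partition of $[N]\setminus\{i\}$, and let $A=A(\sigma)$. Map each remaining index other than $i$ to the representative of its block, or to $\circledast$ if there is none. This defines $w_{-i}$, and the rule for $W_A$ returns a list $\mathcal L$. Give the joker the weight $\mathbb P[\circledast\in\mathcal L]$. Give each block the probability that its representative is in $\mathcal L$, conditional on its having one. These weights sum to at most $L/(1-\delta)$.

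For $\pi\in V$, let $\theta_i(\pi)$ be the weight of the correct candidate at $(i,\pi_{-i})$. Draw $A=A(\pi)$, and let $w\in W_A$ satisfy $\pi(A,w)=\pi$. Every $i$ has $\mathbb P[i\notin A]\ge\delta$. Conditionally on $i\notin A$, there are two cases:

- If $i$ is a singleton, then $A$ has the law of $A(\pi_{-i})$.
- Otherwise, $A$ has the law of $A(\pi_{-i})$ conditioned on the rest of the block of $i$ having a representative.

In both cases, $w$ is missed at $i$ with conditional probability $1-\theta_i(\pi)$. Since $w$ is missed at most $d$ times,
$$\sum_i\{1-\theta_i(\pi)\}\le d/\delta. \tag{A2}$$

For (a), list the candidates of weight at least $1-\delta$. There are at most $L/(1-\delta)^2$ of them, and each miss contributes more than $\delta$ to (A2).

For (b), take $\delta=1/2$. Let $S$ consist of the partitions in $V$ with a given restriction $\pi_{-i}$. For $U\subseteq V$,
$$(|S\cap U|-2L)_+\le\sum_{\pi\in S\cap U}\{1-\theta_i(\pi)\}.$$
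By (A2), the sum over all $i$ and $S$ is at most $2d|U|$. Now apply Lemma A1. ∎

### A1.3 Upper Bounds

Fix $N=n+1$ feature vectors. Let $V$ be a family of partitions that give samples $\rho$-close to $\mathcal H$, and write $\Lambda=\Lambda(n,s)$.

**Lemma A2.** *Let $h,k,t$ be positive integers with $h>s$ and $k\le(t-\rho-h)(1-s/h)$. Suppose a projection of some $W_A$ onto $t$ coordinates contains a pseudo-cube of width $\ell$. Then, for every $\xi\in(0,1)$,*
$$(\ell/\Lambda)^k\le\binom tk\,3^{t-k}\,\xi^{-t}(1-\xi)^{-\rho}.$$

*Proof.* For disjoint $E,K\subseteq[N]$, consider the assignments of the queries $K$ to the gallery $E$. Their projections onto $s$ queries are again assignments, so these contain no pseudo-cube of width $\Lambda+1$. By Lemma 1, we may fix for each $(E,K)$ a list rule of size $\Lambda$ with at most $s-1$ misses.

Let $Q$ be the given pseudo-cube, on a coordinate set $T$ with $|T|=t$.

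*Repairing the gallery.* Each $w\in Q$ defines a partition of $A\cup T$. Fix $R\subseteq A\cup T$, with $|R|\le\rho$, whose deletion leaves a sample in $\mathcal H$. For each $a\in R\cap A$ such that $w^{-1}(a)\setminus R$ is nonempty, choose one element of that set as a substitute for $a$. Let $F$ be the set of substitutes, and let $J=T\setminus(R\cup F)$. Since $|F|\le|R\cap A|$, we have $|J|\ge t-\rho$.

Say that $A'\subseteq A$ *suits* $w$ if it avoids $R$ and contains each $a\in A\setminus R$ that occurs as a value of $w$ on $J$. If $A'$ includes each element of $A$ independently with probability $\xi$, it suits $w$ with probability at least $\xi^t(1-\xi)^\rho$.

When $A'$ suits $w$, the points of $E=A'\cup F$ lie in distinct blocks. Each point of $J$ either has $w_i=\circledast$ or shares a block with one point of $E$. Since $E\cup J$ avoids $R$, this defines an assignment $g$ of the queries $J$ to the gallery $E$.

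*Predicting many coordinates from a few.* Choose a uniform $h$-subset $H\subseteq J$ and a uniform $i\in J\setminus H$. Given $H\cup\{i\}$, the index $i$ is uniform in that set. The rule for $(E,H\cup\{i\})$ therefore misses $g$ at $i$ with probability at most $(s-1)/(h+1)\le s/h$. Hence there are $H$ and $I\subseteq J\setminus H$, with $|I|=k$, such that no $i\in I$ is missed.

*Union bound.* Now let $w$ be uniform on $Q$ and independent of $A'$. Fix $A'$ and disjoint sets $F,H,I\subseteq T$ with $|I|=k$. Consider the event that the construction above succeeds with these sets.

On this event, the values of $w$ on $F\cup H$ determine $g$ on $H$, and hence the lists. They also determine the value of $w$ for which each gallery point stands. Each $w_i$ with $i\in I$ must therefore lie in a set of at most $\Lambda$ values determined by $w|_{F\cup H}$. Revealing these coordinates one at a time shows that the event has probability at most $(\Lambda/\ell)^k$.

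There are $\binom tk3^{t-k}$ triples $(F,H,I)$, and one of them succeeds whenever $A'$ suits $w$. Thus
$$\xi^t(1-\xi)^\rho\le\binom tk3^{t-k}(\Lambda/\ell)^k. \qquad ∎$$

*Proof of Theorem 1(a).* Since $r+1\le s$, we may take $\rho=s$. For an integer $M\ge3$, set
$$h=Ms,\qquad t=M^2s,\qquad k=M(M-2)s,\qquad \xi=\frac{M^2}{M^2+1}.$$
Then $(t-\rho-h)(1-s/h)=(M^2-2M+1/M)s\ge k$. Also, $\binom tk\le(eM/2)^{2Ms}$ and $\xi^{-t}\le e^s$. Lemma A2 gives
$$\ell/\Lambda\le\big\{(3eM/2)^{2M}\,e\,(M^2+1)\big\}^{1/\{M(M-2)\}},$$
and the right side tends to one as $M\to\infty$.

Choose $M$ so that this bound is at most $\sqrt{1+\varepsilon}$. By Lemma 1, every $W_A$ has a rule of size $\lfloor\sqrt{1+\varepsilon}\,\Lambda\rfloor$ with fewer than $M^2s$ misses.

Choose $\delta\in(0,1/2]$ with $(1-\delta)^{-2}\le\sqrt{1+\varepsilon}$. Proposition 2(a) gives a rule for $V$ of size at most $(1+\varepsilon)\Lambda$ with at most $M^2s/\delta^2$ misses. With $c_\varepsilon=\delta^2/M^2$, this is at most $\alpha N$. Proposition 1 completes the proof. ∎

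*Proof of Proposition 3(a).* Apply Lemma A2 with $\rho=r+1$, $h=2s$, $k=s$, $t=\rho+4s$ and $\xi=1/2$. It gives $(\ell/\Lambda)^s\le4^t2^{t+\rho}\le16^t$. By Lemma 1 and Proposition 2(b), $V$ has a rule of size at most $2\cdot16^{t/s}\Lambda$ with at most $2(t-1)=2(r+4s)\le\alpha N$ misses. Apply Proposition 1. ∎

### A1.4 Lower Bounds

Consider a configuration with $t$ queries and a nonempty gallery of at most $N-t$ points. In this construction, $N\ge2$ is arbitrary. Pad the configuration to $N$ entries by repeating a gallery point. Every assignment $f$ then gives a labeled list of $N$ entries, from which we generate data in one of two ways:

- *Permutation.* Shuffle the list and use the last entry as the test point. Put $q=1$.
- *Independent sampling.* Draw $m+1$ entries uniformly with replacement. Put $q=\nu-\nu^2$, where $\nu=(1-1/N)^m$.

Both laws are in $\mathcal H$.

**Lemma A3.** *Let $\mathcal F$ be a set of assignments, and fix one of the two schemes. Suppose a method satisfies $\mathbb P[\text{the test label is covered and }|\hat C|\le L]\ge1-\beta$ for every $f\in\mathcal F$. Then*
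$$(qt-\beta N)\,|\mathcal F|\le L\sum_{i=1}^t\big|\{f_{-i}:f\in\mathcal F\}\big|. \tag{A3}$$

*Proof.* Condition on query $i$ being the test entry. Let $\Omega_i(f)$ be the event that this entry is absent from the training data and, if $f_i\ne\circledast$, that gallery entry $f_i$ is present. Under permutation, it has probability one. Under independent sampling, its probability is at least $(1-1/N)^m-(1-2/N)^m\ge q$.

Let $b_i(f)$ be the conditional probability that $\Omega_i(f)$ holds, the label is covered, and $|\hat C|\le L$. Each query is the test entry with probability $1/N$, so
$$\sum_i b_i(f)\ge qt-\beta N.$$

Use the same random indices and the same internal randomness for all $f$. When entry $i$ is absent from the training data, assignments that agree outside $i$ produce the same input, and hence the same $\hat C$. On their respective events $\Omega_i(f)$, they require distinct elements of $\hat C$ for coverage. The sum of $b_i(f)$ over a line in direction $i$ is therefore at most $L$. Summing the display over $f$ gives (A3). ∎

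*Proof of Theorem 1(b) and (c).* Take $\mathcal F$ to be a pseudo-cube of width $\Lambda=\Lambda(n,s)$. Its gallery is nonempty if $\Lambda\ge2$. If $\Lambda=1$, use one gallery point and $s$ copies of it as queries.

There are at most $|\mathcal F|/\Lambda$ lines in each direction. By (A3), some $f\in\mathcal F$ satisfies
$$\mathbb P\big[Y_{n+1}\notin\hat C\ \text{ or }\ |\hat C|>L\big]\ge\frac sN\Big(q-\frac L\Lambda\Big). \tag{A4}$$

For (b), use permutation with $N=n+1$ and $L=(1-\varepsilon)\Lambda$. The right side is $\varepsilon s/(n+1)\ge2\alpha$.

For (c), use independent sampling with $m=n$, $N=2n$ and $L=\Lambda/10$. Then $\nu\in[1/2,e^{-1/2}]$, so $q\ge0.238$. The right side is at least $0.069\,s/n\ge2\alpha$.

In both cases, subtract the miscoverage probability, which is at most $\alpha$. ∎

*Proof of Corollary 1.* If $s_n\ge1$, the lower bound is (A4) under permutation, with $s=s_n$, $N=n+1$ and $L=1$.

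For the upper bound, take $s=s_n+1$, $\varepsilon=1/2$, $r=0$ and $\alpha=s/\{c_{1/2}(n+1)\}$. If $\alpha\ge1$, there is nothing to prove. Otherwise $s\le n$ and $\Lambda(n,s)=1$. Theorem 1(a) gives $|\hat C|\le1$, and Proposition 1 bounds the error by $\alpha$. ∎

*Proof of Proposition 3(b).* On an infinite feature space, take the model in which two observations share a label exactly when they have equal features. A configuration has at most one assignment, so $\Lambda\equiv1$.

Fix $N$ distinct features and choose $r$ disjoint pairs uniformly at random. Give each pair, and each remaining point, its own label, with names assigned by a uniform injection into $[N]$. Shuffle the sample. It is $r$-close to the model.

The test point belongs to a pair with probability $2r/N$. Given this event and the observed data, its partner is uniform among the $N-2r+1$ training singletons. A set of size $L$ contains the partner's label with probability at most $L/(N-2r+1)$. ∎

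### A1.5 The Counting Formula and the Dichotomy

We first record three facts about $G$.

First, $G$ is non-decreasing in both arguments. For the second argument, append a query that repeats a gallery point.

Second, an assignment is determined by the positions of its jokers and a joker-free assignment of the other queries. A configuration counted in $\Lambda(n,s)$ thus has at most $2^sG(n,s)$ assignments, and
$$\Lambda(n,s)\le2\,G(n,s)^{1/s}. \tag{A5}$$

Third, for $a\ge t$,
$$g(a,t):=G(a,t)\Big/\binom at\quad\text{is non-increasing in }a. \tag{A6}$$
Indeed, let $t\le a'\le a$ and retain the gallery points whose indices lie in a uniform $a'$-subset of $[a]$. A joker-free assignment uses at most $t$ gallery points, so it survives with probability at least $\binom{a'}t/\binom at$. At most $G(a',t)$ such assignments survive.

*Proof of Theorem 2.* For (a), note that $2(r+4s)\le10s\le\alpha(n+1)$ and $r+1\le s$. The claim follows from Proposition 3(a) and (A5).

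For (b), let $L_m$ be the least integer $L$ such that, at sample size $m$,
$$\mathbb P[Y_{m+1}\in\hat C,\ |\hat C|\le L]\ge1-1.1\alpha$$
under every i.i.d. law in $\mathcal H$. Then $1\le L_m\le m+1$. By minimality and coverage, some such law has $\mathbb P[|\hat C|\ge L_m]\ge\alpha/10$. It suffices to find $m$ in the stated range with $L_m\ge c\,\Gamma_n(\alpha)$.

*Removing one query.* For $1\le t\le s$, put $N_t=\lfloor0.21\,t/\alpha\rfloor$ and $a_t=N_t-t$. Since $\alpha\le1/10$, the sequence $a_t$ is increasing, and
$$t\le a_t<N_t<n,\qquad a_t-t+1\ge0.01\,t/\alpha.$$

Let $m_t$ be the least integer with $\nu=(1-1/N_t)^{m_t}\le0.6$. Then $\nu>0.4$: successive powers have ratio at least $2/3$ when $N_t\ge3$, and $\nu=1/2$ when $N_t=2$. Hence $q\ge0.24$. Bernoulli's inequality and $(1-1/N_t)^{N_t}\le1/e$ give $0.4N_t\le m_t\le N_t$.

Apply (A3) to the joker-free assignments of a configuration attaining $G(a_t,t)$, with $\beta=1.1\alpha$. Since $qt-\beta N_t\ge0.009\,t$,
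$$G(a_t,t)\le\frac{L_{m_t}}{0.009}\,G(a_t,t-1).$$

*Shrinking the gallery.* We have $\binom{a_t}{t-1}/\binom{a_t}t=t/(a_t-t+1)\le100\alpha$. With $a_0=0$, (A6) gives
$$g(a_t,t)\le C\alpha L_{m_t}\,g(a_t,t-1)\le C\alpha L_{m_t}\,g(a_{t-1},t-1).$$
Iterate this inequality. Then use $g(n,s)\le g(a_s,s)$, $\binom ns\le(en/s)^s$ and $\alpha n/s\le20$ to obtain
$$\Gamma_n(\alpha)\le C\Big(\prod_{t=1}^sL_{m_t}\Big)^{1/s}.$$

Each factor lies in $[1,n]$, so the indices $t\le s/\log n$ contribute at most $n^{1/\log n}=e$ to the geometric mean. Some $t>s/\log n$ therefore has $L_{m_t}\ge c\,\Gamma_n(\alpha)$. For this index,
$$n\ge m_t\ge0.04\,t/\alpha\ge n/(500\log n). \qquad ∎$$

*Proof of Theorem 3.*

*(i) implies (ii).* Let $s$ be as in (1). By (A6),
$$G(n,s)\le\binom nsG(s,s)\le(en/s)^s\gamma^{2s}. \tag{A7}$$
Thus $\Gamma_n(\alpha)\le20e\gamma^2/\alpha$, and Theorem 2(a) applies.

*(ii) implies (iii) and (iv).* Use Algorithm 1 with $\alpha=0.1$ and $r=0$ when $n\ge100$. For smaller $n$, return all candidates.

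*(iii) implies (i).* By Theorem 2(b), $\Gamma_n(0.1)$ is bounded by some $b$ for all $n\ge100$. Given $m\ge1$, take $n=100m$, so that $s=m$ in (1). Then $G(m,m)\le G(n,m)\le b^m$. A partition of $[m]$ is determined by the set of its block minima and a joker-free assignment of the other points to that gallery. Hence $\Pi(m)\le2^mG(m,m)\le(2b)^m$.

*(iv) implies (i).* Replace $\hat C$ by the empty set whenever its size exceeds a sufficiently large constant $L$. By Markov's inequality, coverage remains at least some $\beta>0$.

Fix $m\ge2$ features, and let $V$ be the set of partitions that $\mathcal H$ allows on them. For $\pi\in V$, name its blocks by a uniform injection into $[m]$ and shuffle the sample. This law is exchangeable and is in $\mathcal H$. Let $b_i(\pi)$ be the coverage probability given that point $i$ is last. Then $\sum_ib_i(\pi)\ge\beta m$.

Given that $i$ is last, the law of the input depends only on $\pi_{-i}$. Different extensions of $\pi_{-i}$ require different elements of $\hat C$, so their values $b_i(\pi)$ sum to at most $L$. Summing over $\pi$ gives $\beta m|V|\le mL\,\Pi(m-1)$. Therefore $\Pi(m)\le(L/\beta)\,\Pi(m-1)$, which proves (i). ∎

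### A1.6 Examples

*Proof of Proposition 4.*

*Dimension one.* Classes occupy disjoint intervals. A query can therefore take only the label of its nearest gallery point on either side, or $\circledast$. Every line of assignments has at most three elements.

*Dimension two, upper bound.* Sharir and Welzl [19] prove that $m$ points in general position in the plane have $O(12.24^m)$ partitions whose blocks have pairwise disjoint convex hulls.

Every partition allowed by $\mathcal H_2$ has this property. The finitely many partitions allowed on given features are defined by strict inequalities, so they all survive a small perturbation into general position. Thus $\Pi(m)\le C^m$. The bounds (A5) and (A7) hold for every $s\le n$, and give $\Lambda(n,s)\le Cn/s$.

*Dimension two, lower bound.* Place points $(j,j^2)$ on a parabola, in $s$ consecutive groups of $\lfloor N/s\rfloor$ integers $j$, where $N=n+1$. The first point of each group is a query, and the others are gallery points. Pair each query with any gallery point in its group.

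On the parabola, affine functions are arbitrary quadratics in the abscissa $u$. Give a pair $a<b$ the function $(u-a)(b-u)$. Give an unpaired point $j$ the function $N^2\{1-2(u-j)^2\}$.

At a paired point, its own function is zero and all others are negative. At an unpaired point, its own function is $N^2$ and all others are at most $N^2/4$. All these pairings are therefore assignments. They form a product set, which is a pseudo-cube of width $\lfloor N/s\rfloor-1$.

*Dimension at least three.* We use the classical arrangement of points on two skew lines. Take queries $x_i=(i,0,0)$ for $i\in[s]$, and gallery points $u_j=(0,j,1)$ for $j\in[N-s]$. Given an injection $f:[s]\to[N-s]$, give label $j$ the affine function
$$h_j(v)=2iv_1-i^2(1-v_3)+2jv_2-j^2v_3,$$
where $i=f^{-1}(j)$, or $i=0$ if $j$ is not in the range of $f$. Then
$$h_j(x_k)=k^2-(k-i)^2,\qquad h_j(u_l)=l^2-(l-j)^2.$$
Each is uniquely maximized by the correct label. All injections are thus assignments, and they form a pseudo-cube of width $(N-s)-(s-1)=n+2-2s$. ∎

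*Proof of Proposition 5.* A configuration has at most $sn^2$ triples consisting of a query and two gallery points. By the Sauer–Shelah lemma, $\mathcal D$ induces at most $(sn^2+1)^D\le(n+1)^{3D}$ comparison patterns on them.

Given the pattern, a query $x$ can take the label of a gallery point $u$ only if at most $\kappa$ gallery points $v$ satisfy $\Delta(x,v)\le\Delta(x,u)$. At most $\kappa$ points $u$ qualify. Allowing for the joker, there are at most $(\kappa+1)^s(n+1)^{3D}$ assignments. A pseudo-cube of width $\ell$ has at least $\ell^s$ elements, which gives the bound. ∎
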